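# A Short Proof of Corrected Finite-Sample Bounds for Sensitivity-Based Information Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract -** *Barhen and Rao stated a consistency and finite-sample theorem for a closed-form estimator that fuses a linearized plant model with iid measurements. For bounded measurements and an exact linearization, we prove such a guarantee from one orthogonality identity and one tail bound for a sample mean. The argument is self-contained, uses no uniform convergence, and treats correlated and uncorrelated measurements together. Accuracy $\epsilon\le 1$ requires a sample of order $1/\epsilon$ rather than $1/\epsilon^2$. We recover the consistency claim in full, and the printed sample size for all $\epsilon$ below an explicit threshold. The printed claim for every $\epsilon$ is false, as we show by a counterexample. We also give bounds of order $1/\epsilon^2$ for exact minimizers with arbitrary non-linear identifiers.*

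**Keywords:** System identification, information fusion, generalized least squares, finite-sample guarantees.

## 1 Introduction

A plant model derived from physical equations is often adjusted to agree with noisy measurements of the plant's parameters and outputs. For a linearized model with known covariances, the best adjustment has a closed form [14, 2]. Barhen and Rao [1] substituted sample means and sample covariances into this form. Their main result (Theorem 3.1 of [1], with its correlated version, Theorem 3.2) asserts that the cost of this estimator converges to the optimum. It also gives a sample size that ensures accuracy $\epsilon$ with confidence $1-\delta$. Their argument combines Vapnik's reduction to uniform convergence [13], Pollard's inequality [11], a covering of the parameter box, and a Lipschitz estimate for each of the two cases.

In this paper we replace these steps by a direct argument. The normal equation shows that the excess cost is controlled by the sample mean of a single random vector, and a few lines of calculus bound that mean.

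The statement in [1] needs a correction. We show that its sample size is insufficient for some plants, so the finite-sample claim cannot be proved exactly as printed. Under the conventions of Section 2, we prove the following:

- consistency holds almost surely;
- the printed sample size is valid for every $\delta$ once $\epsilon$ is below an explicit threshold;
- if $\tau$ bounds the cost of each measurement, as Pollard's inequality requires, then $512\tau^2\epsilon^{-1}\ln(2/\delta)$ measurements suffice for all $\epsilon\le1$.

The ingredients have clear precedents. The estimator is a generalized method of moments estimator, for which consistency is classical [6]. Hall and Inoue [5] showed that the estimated weight matrix affects the limiting distribution when the model is misspecified. For minimum-variance portfolios, Fonseca [4] observed that covariance error enters, to first order, through its action on the optimal solution. Our deterministic step is a least squares perturbation bound in the same spirit. The tail bound and its proof are due to Pinelis [10], and the idea of treating a sample covariance as a mean in a Hilbert space appears in [3, 12].

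We know of no other proof of the theorem in [1]. The closest finite-sample results are those of Hsu, Kakade and Zhang [7] on random design regression, and of Leluc, Portier and Segers [8] on control variates. In the correlated case our estimator is a control variate estimator, although its controls need not have mean zero. Both papers combine a matrix concentration theorem with further tail bounds. Mourtada and Rosasco [9] give an elementary analysis of ridge regression in expectation. Our contribution is the reduction of the present problem to one vector mean, together with the corrected statement and the counterexample.

Section 2 fixes the setting. Section 3.1 contains the entire proof of the main theorem. Section 3.2 deduces the sample sizes in the terms of [1], and Section 3.3 shows why they had to be changed. Section 4 treats non-linear identifiers.

## 2 Problem Formulation

A measurement $Z=(\hat\alpha,\hat y)\in\Re^d$ consists of a parameter part and an output part, so that $d=d_\alpha+d_y\ge2$. It has mean $\mu$ and finite covariance $\Sigma$. We observe iid copies $Z_1,\dots,Z_n$, and a bar denotes a sample mean. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $\epsilon>0$ and $0<\delta<1$.

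In the *correlated case*, let $\Pi$ be the identity map on $d\times d$ matrices. In the *uncorrelated case*, let $\Pi$ set the two parameter-output blocks to zero; the measurements themselves may still be correlated. Put

$$C=\Pi(\Sigma),\qquad \hat C=\Pi\Big(\frac1n\sum_{i=1}^n(Z_i-\bar Z)(Z_i-\bar Z)^T\Big),$$

and assume that $C$ is invertible. For an identifier $M:\Re^{d_\alpha}\to\Re^{d_y}$, let $F(a)=(a,M(a))$. The cost of one measurement, the ideal cost, and the sample-based cost are

$$\begin{aligned}
Q(a,Z)&=(Z-F(a))^TC^{-1}(Z-F(a)),\\
R(a)&=(\mu-F(a))^TC^{-1}(\mu-F(a)),\\
\hat R(a)&=(\bar Z-F(a))^T\hat C^{-1}(\bar Z-F(a)).
\end{aligned}$$

In both cases $\operatorname{tr}(C^{-1}\Sigma)=d$, and hence

$$E\,Q(a,Z)=d+R(a).\tag{2.1}$$

Let $\tilde\alpha^*$ minimize $R$, and let $\tilde\alpha_{\rm sample}$ minimize $\hat R$. We study the excess cost

$$\mathcal E=R(\tilde\alpha_{\rm sample})-R(\tilde\alpha^*),$$

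with $\mathcal E=\infty$ when $\hat C$ is singular.

We make explicit three conventions on which the argument of [1] relies.

1. The covariances are those of the measurements, since these are what $\hat C$ estimates.
2. Bounds on parameters and outputs apply to their measured values.
3. The linearization, Eq (3.1) of [1], is treated as exact. This is what makes the closed form a minimizer of $\hat R$.

The third convention is dropped in Section 4.

## 3 Analysis of the Sensitivity-Based Estimator

In this section $M(a)=M_0+Sa$, where $S$ is the sensitivity matrix, and minima are taken over $\Re^{d_\alpha}$. With $H=[-S\;\;I]$, the range of $F$ is $\{z:Hz=M_0\}$. Its nearest point to $\bar Z$ in the metric $\hat C^{-1}$ is $\bar Z+\hat CH^T(H\hat CH^T)^{-1}(M_0-H\bar Z)$. The first block of this point is the estimator of [1]:

$$\tilde\alpha_{\rm sample}=\bar\alpha+(\hat C_{\alpha,y}-\hat C_\alpha S^T)(H\hat CH^T)^{-1}(M(\bar\alpha)-\bar y).\tag{3.1}$$

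Here $\hat C_{\alpha,y}=0$ in the uncorrelated case.

### 3.1 Correlated and Uncorrelated Measurements

**Theorem 3.1** *Let $M$ be affine, and suppose that $(Z-\mu)^TC^{-1}(Z-\mu)\le K$ almost surely. Put $q=d+R(\tilde\alpha^*)$. In both the correlated and the uncorrelated case,*

$$n\ge\frac{128\,Kq}{\min(\epsilon,1)}\ln\frac2\delta\quad\text{implies}\quad P[\mathcal E>\epsilon]<\delta .$$

*Moreover, $\mathcal E\to0$ almost surely as $n\to\infty$, even if no finite $K$ exists.*

**Proof:** We work in coordinates in which $C$ is the identity. Let

$$\xi=C^{-1/2}(Z-\mu),\qquad T=\Pi(\xi\xi^T),\qquad \Delta=C^{-1/2}\hat CC^{-1/2}-I.$$

In the uncorrelated case $C^{-1/2}$ is block diagonal. Thus in both cases $\Pi$ commutes with $X\mapsto C^{-1/2}XC^{-1/2}$, and

$$ET=I,\qquad \Delta=(\bar T-I)-\Pi(\bar\xi\bar\xi^T).\tag{3.2}$$

For any $x$, the matrix $\Pi(xx^T)$ is positive semidefinite with trace $|x|^2$, so its eigenvalues lie in $[0,|x|^2]$. In particular, $K\ge E|\xi|^2=d$.

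The residual $\rho(a)=C^{-1/2}(\mu-F(a))$ satisfies

$$R(a)=|\rho(a)|^2,\qquad \hat R(a)=(\rho(a)+\bar\xi)^T(I+\Delta)^{-1}(\rho(a)+\bar\xi).$$

Write $r=\rho(\tilde\alpha^*)$ and $s=\rho(\tilde\alpha_{\rm sample})$. Then $\mathcal E=|s|^2-|r|^2\ge0$ and $q=d+|r|^2$.

*Step 1: The normal equation.* Suppose $\|\Delta\|<1$, so that $\hat C$ is positive definite. Put $\lambda=(I+\Delta)^{-1}(s+\bar\xi)$. Since $\rho$ is affine, the derivative of $\hat R$ at $\tilde\alpha_{\rm sample}$ along $\tilde\alpha^*-\tilde\alpha_{\rm sample}$ equals $2\lambda^T(r-s)$. This derivative vanishes, and therefore

$$|s-\lambda|^2=\mathcal E+|r-\lambda|^2 .$$

So both $\sqrt{\mathcal E}$ and $|r-\lambda|$ are at most $|s-\lambda|$. The definition of $\lambda$ gives $s-\lambda=\Delta r-\bar\xi+\Delta(\lambda-r)$, whence $|s-\lambda|\le|\Delta r|+|\bar\xi|+\|\Delta\|\,|s-\lambda|$. It follows that

$$\sqrt{\mathcal E}\le\frac{|\Delta r|+|\bar\xi|}{1-\|\Delta\|}.\tag{3.3}$$

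By (3.2) and the strong law of large numbers, $\bar\xi\to0$ and $\Delta\to0$ almost surely. This proves consistency.

*Step 2: A tail bound (Pinelis [10]).* Let $t,v>0$. Let $Y_1,\dots,Y_n$ be iid mean-zero vectors in a Euclidean space, with $E|Y_i|^2\le v$ and $t|Y_i|\le v$ almost surely. We claim that

$$P[\,|\bar Y|\ge t\,]<2\exp\Big(-\frac{nt^2}{4v}\Big).\tag{3.4}$$

The function $f(x)=\cosh|x|$ is smooth. The eigenvalues of its Hessian are $\cosh|x|$ and $\sinh|x|/|x|$, and both are at most $f(x)$. If $|u|\le1/2$, then $f\le e^{1/2}f(x)\le2f(x)$ on the segment from $x$ to $x+u$. Taylor's formula then gives

$$f(x+u)\le f(x)+\nabla f(x)^Tu+|u|^2f(x).$$

Take $\theta=t/(2v)$ and add the increments $u=\theta Y_i$ one at a time. Each linear term has mean zero by independence, so $Ef(\theta n\bar Y)\le(1+\theta^2v)^n\le e^{n\theta^2v}$. Since $\cosh(n\theta t)>e^{n\theta t}/2$, Markov's inequality yields (3.4).

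*Step 3: One sample mean.* Consider the mean-zero vector

$$Y=\big(\sqrt q\,\xi,\;\;T-I,\;\;(T-I)r\big),$$

where the middle block carries the Frobenius norm. Then

$$|Y|^2=q|\xi|^2+\operatorname{tr}[(T-I)^2]+r^T(T-I)^2r .$$

Since $0\preceq T\preceq KI$, we have $(T-I)^2\preceq K^2I$ and $E[(T-I)^2]\preceq E[T^2]\preceq K\,ET=KI$. Hence

$$E|Y|^2\le2Kq,\qquad |Y|^2\le Kq+K^2q\le(2Kq)^2 .$$

Thus (3.4) applies with $v=2Kq$ and any $0<t\le1/4$. Outside an event of probability less than $2\exp(-nt^2/(8Kq))$, each block of $\bar Y$ has norm at most $t$. In that case, (3.2) and $|r|\le\sqrt q$ give

$$|\bar\xi|\le t/\sqrt q\le t,\qquad \max(\|\Delta\|,|\Delta r|)\le t+t^2\le\tfrac54t.\tag{3.5}$$

Now take $t=\frac14\sqrt{\min(\epsilon,1)}$. The exceptional event has probability less than $\delta$. Outside it, (3.3) gives

$$\sqrt{\mathcal E}\le\frac{9t/4}{1-5/16}<4t\le\sqrt\epsilon.\qquad\square$$

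The invertibility of $\hat C$ is part of the conclusion. No bound on $S$ is needed, and the minimizers need not lie in a prescribed box.

### 3.2 Sample Sizes for Bounded Costs

In [1], the measurements lie in $[-A,A]^{d_\alpha}\times[-B,B]^{d_y}$, and $R\le\tau$ on $[-A,A]^{d_\alpha}$. We call these the *box hypotheses*. If $\Lambda$ bounds the absolute values of the entries of $C^{-1}$, they allow

$$K=4d^2\Lambda\max(A,B)^2.\tag{3.6}$$

The sample size printed in [1] is

$$N_0=\frac{512\tau}{\epsilon^2}\Big[d_\alpha\ln\frac{\kappa}{L\epsilon}+\ln\frac8\delta\Big].$$

In the uncorrelated case, $\kappa=32$ and $L=4(d_\alpha\Lambda_\alpha A+d_y\Lambda_yBD)$. In the correlated case, $\kappa=32A$ and $L$ has the additional term $d(\Lambda_{\alpha,y}+\Lambda_{y,\alpha})(E_M+2B+2DA)$. Here $D$ bounds the entries of $S$, and $E_M$ bounds $M$ on the box. We read the subscripted $\Lambda$'s as bounds on the entries of the corresponding blocks of $C^{-1}$, which is how [1] uses them.

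**Corollary 3.1** *Let $M$ be affine. In both cases, each of the following conditions implies $P[\mathcal E>\epsilon]<\delta$.*

*(a) The box hypotheses hold, $n\ge N_0$, and, with $K$ as in (3.6),*

$$\epsilon\le\min\Big\{1,\ \frac\kappa L,\ \frac{4\tau}{K(d+\tau)}\Big\}.$$

*(b) For some $a_0$ we have $Q(a_0,Z)\le\tau$ almost surely, and*

$$n\ge\frac{512\,\tau^2}{\min(\epsilon,1)}\ln\frac2\delta .$$

**Proof:** In (a), $q\le d+\tau$ and the first logarithm in $N_0$ is nonnegative. Hence $N_0\ge512\tau\epsilon^{-2}\ln(2/\delta)\ge128Kq\,\epsilon^{-1}\ln(2/\delta)$.

In (b), Eq (2.1) and the triangle inequality give

$$q\le d+R(a_0)\le\tau,\qquad|\xi|\le\sqrt{Q(a_0,Z)}+\sqrt{R(a_0)}\le2\sqrt\tau,\tag{3.7}$$

so we may take $K=4\tau$. In both parts Theorem 3.1 applies. □

For $\epsilon$ above the threshold in (a), the box hypotheses still give a guarantee through Theorem 3.1, with (3.6) and $q\le d+\tau$.

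### 3.3 Necessity of the Corrections

The derivation of $N_0$ has three defects.

- A covering number grows with the Lipschitz constant, so $L$ belongs in the numerator.
- Pollard's inequality needs a bound on the individual costs $Q(a,Z_i)$, and its exponent contains the square of that bound.
- Because it contains $\hat C^{-1}$, the function $\hat R$ is not a sample mean of a fixed loss.

Repairing the first defect, and then also the power of $\tau$, leads to

$$N_j=\frac{512\tau^j}{\epsilon^2}\Big[d_\alpha\ln\frac{32AL}{\epsilon}+\ln\frac8\delta\Big],\qquad j=1,2.$$

The first term in brackets stands for the logarithm of a covering number. For $\epsilon\le1$, Corollary 3.1(b) improves on $N_2$ by removing this term and a factor $1/\epsilon$.

**Theorem 3.2** *Fix $\delta=1/2$ and either the correlated or the uncorrelated case. For each condition below, there are plants satisfying the box hypotheses, with $M$ affine, for which the condition holds and $P[\epsilon<\mathcal E<\infty]$ is arbitrarily close to $1$:*

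*(i) $Q\le\tau$ on the box, $\epsilon=1$, and $n\ge\max(N_0,N_1)$;*

*(ii) $R\le\tau$ on the box, $\epsilon<1$, and $n\ge N_2$;*

*(iii) $Q\le\tau$ on the box, $\epsilon>1$, and $n\ge N_2$.*

**Proof:** Let $k$ be a large integer, let $1\le h\le k$, and take $n=k^3$ and $d_\alpha=d_y=1$. The true parameter is $0$, and $\hat\alpha=\pm1$ with equal probability. Independently, $\hat y$ takes each of the values $\pm k$ with probability $1/(2k^2)$, and is $0$ otherwise. Let $M(a)=a+h$. Then $\mu=0$, $C=I$, and

$$R(a)=a^2+(a+h)^2,\qquad\mathcal E=2(\tilde\alpha_{\rm sample}+h/2)^2 .$$

We may take $A=h$, $B=k$, $D=1$, $E_M=2h$, and every $\Lambda$ equal to $1$. Then $4k\le L\le32k$.

Put $V=\hat C_\alpha+\hat C_y-2\hat C_{\alpha,y}$ and $w=(\hat C_\alpha-\hat C_{\alpha,y})/V$. Eq (3.1) becomes

$$\tilde\alpha_{\rm sample}+\frac h2=(1-w)\bar\alpha+w\bar y+h\,\frac{\hat C_y-\hat C_\alpha}{2V}.$$

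Let $k\to\infty$. By Chebyshev's inequality, $\bar\alpha$, $\bar y$ and $\hat C_{\alpha,y}$ are $O_P(k^{-3/2})$. Also $\hat C_\alpha=1-\bar\alpha^2$ and $\hat C_y=J/k-\bar y^2$, where $J$ counts the nonzero outputs.

The count $J$ is binomial with mean $k$ and variance $k-1/k$. So $(J-k)/\sqrt k$ converges in distribution to a standard normal variable $g$. Consequently $\hat C\to I$, $V\to2$ and $w\to1/2$ in probability, and

$$k\,\mathcal E/h^2\to g^2/8\quad\text{in distribution.}\tag{3.8}$$

Thus $P[\epsilon<\mathcal E<\infty]\to1$ whenever $k\epsilon/h^2\to0$.

For $h=k$ we have $Q\le(k+1)^2+9k^2\le13k^2$ on the box. For $h=1$ we have $R\le5$ there. Make the following choices.

| Condition | $h$ | $\tau$ | $\epsilon$ | Proposed sample size |
|---|---|---|---|---|
| (i) | $k$ | $13k^2$ | $1$ | $N_0\le N_1=O(k^2\ln k)$ |
| (ii) | $1$ | $5$ | $k^{-5/4}$ | $N_2=O(k^{5/2}\ln k)$ |
| (iii) | $k$ | $13k^2$ | $k^{3/4}$ | $N_2=O(k^{5/2}\ln k)$ |

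In every row $k\epsilon/h^2\to0$, and $n=k^3$ eventually exceeds the proposed size. □

Part (i) refutes the finite-sample claims of [1] as printed, and shows that moving $L$ to the numerator does not rescue them. Parts (ii) and (iii) show that even $N_2$ fails if $\tau$ bounds only $R$, or if $\epsilon$ is unrestricted. In this family one can take $K=k^2+1$, and $q=2+h^2/2$. By (3.8), the order $Kq/n$ that Theorem 3.1 gives for the excess cost is attained.

## 4 Sigmoid Networks and Other Non-Linear Identifiers

Now let $M$ be an arbitrary map on a parameter set $\mathcal A$. Let $\tilde\alpha^*$ and $\tilde\alpha_{\rm sample}$ be exact minimizers over $\mathcal A$, which we assume exist. They do exist for a feedforward sigmoid network with weights in a closed box, by continuity. In this setting $\tilde\alpha_{\rm sample}$ need not be given by (3.1).

**Theorem 4.1** *In both cases, each of the following conditions implies $P[\mathcal E>\epsilon]<\delta$.*

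*(a) The matrix $C$ is known and replaces $\hat C$ throughout, $Q(a,Z)\le\tau$ almost surely for each $a\in\mathcal A$, and $n\ge64\tau^2\epsilon^{-2}\ln(2/\delta)$.*

*(b) The matrix $\hat C$ is used, $K$ and $q$ are as in Theorem 3.1, $\epsilon\le1$, and $n\ge1152Kq^3\epsilon^{-2}\ln(2/\delta)$.*

*For either estimator, $\mathcal E\to0$ almost surely as $n\to\infty$.*

**Proof:** We keep the notation of Section 3.1. Only Step 1 there used the affine form of $M$.

For (a), minimality gives $|s+\bar\xi|^2\le|r+\bar\xi|^2$. By (2.1), $|r|$ and $|s|$ are at most $\sqrt\tau$, so

$$\mathcal E\le2\bar\xi^T(r-s)\le4\sqrt\tau\,|\bar\xi|.\tag{4.1}$$

Since $\mathcal E\le\tau$, we may assume $\epsilon\le\tau$. By (3.7), the bound (3.4) applies with $Y=\xi$, $v=\tau$ and $t=\epsilon/(4\sqrt\tau)$. This gives the claim.

For (b), suppose $\eta=\|\Delta\|<1$. Minimality gives $|s+\bar\xi|^2/(1+\eta)\le|r+\bar\xi|^2/(1-\eta)$, and so

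$$|s|\le\frac{|r|+|\bar\xi|}{1-\eta}+|\bar\xi|.\tag{4.2}$$

Take $t=\epsilon/(12q)$. By Step 3, the bounds (3.5) fail with probability less than $\delta$. When they hold, $1/(1-\eta)\le1+2t$. Since $q\ge2$, it follows that

$$|s|\le|r|+2t\sqrt q+\frac{5t}{2\sqrt q}\le|r|+4t\sqrt q.$$

Hence $\mathcal E\le8tq+16t^2q\le12tq=\epsilon$.

Consistency follows from (4.1), (4.2) and the strong law of large numbers. □

In part (a), $\hat R(a)$ differs from the sample mean of $Q(a,Z_i)$ by a term independent of $a$. This is the setting in which the uniform convergence argument of [1] applies, and there it leads to $N_2$. Part (a) gives that guarantee for every $\epsilon$, with $64$ in place of $512$, no covering term, and no smoothness assumption. Neither part requires bounds on the derivatives of a network.

## 5 Conclusions

For an affine identifier and bounded iid measurements, the consistency and finite-sample accuracy of the Barhen–Rao estimator follow from its normal equation and a tail bound for one sample mean. Their printed sample size is valid for small $\epsilon$ and false in general. Theorem 3.1 replaces it with a bound that holds for every $\epsilon$ and $\delta$. For non-linear identifiers, our results concern the exact minimizer. We have not bounded the error of applying the closed form when the linearization is only approximate.
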